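# Last-iterate convergence of mSGD on every smooth lower bounded loss: isotropic noise allows step size $n^{-a}$ for $a>1/3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum-based stochastic gradient descent (mSGD) drives the gradient of every smooth lower bounded loss to zero when $\sum_n\epsilon_n^2<\infty$. Existing almost sure results for larger step sizes restrict the loss further, through its stationary points, its growth or its higher derivatives. We show that isotropic noise makes these restrictions unnecessary. First, if the noise has four moments and is isotropic at stationary points, the gradient tends to zero almost surely whenever $\sum_n\epsilon_n=\infty$ and $\sum_n\epsilon_n^{2+\eta_0}<\infty$ for some $\eta_0<1$. For $\epsilon_n=n^{-a}$ this covers $1/3<a\le1$, and the threshold $1/3$ is exact. Second, for Gaussian noise the range extends to $\eta_0<2$. Third, for noise with arbitrary covariance and $q\in(2,3]$ moments, adding Gaussian noise gives convergence whenever $2+\eta_0<q$, which is optimal up to the endpoint. Without isotropy or added noise, convergence can fail for bounded noise and $\epsilon_n=1/\sqrt n$.

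## 1 Introduction

Training a machine learning model usually means solving
$$\min_{\theta\in\mathbb R^N}g(\theta)\tag{1}$$
for a non-convex loss $g$. Gradient descent uses the iteration
$$\theta_{n+1}=\theta_n-\epsilon_n\nabla g(\theta_n).\tag{2}$$
On large data sets, stochastic gradient descent (SGD) [2] replaces the gradient by an estimate computed from a sample $\xi_n$:
$$\theta_{n+1}=\theta_n-\epsilon_n\nabla g(\theta_n,\xi_n).\tag{3}$$
Adding momentum [3] with a coefficient $\alpha\in[0,1)$ gives mSGD:
$$v_n=\alpha v_{n-1}+\epsilon_n\nabla g(\theta_n,\xi_n),\qquad\theta_{n+1}=\theta_n-v_n.\tag{4}$$

If $\sum\epsilon_n=\infty$ and $\sum\epsilon_n^2<\infty$, then $\nabla g(\theta_n)\to0$ almost surely (a.s.) for every lower bounded $g$ with Lipschitz gradient. This is due to Bertsekas and Tsitsiklis [4] for SGD; see Liu and Yuan [5] for mSGD. Jin, He, Chen, Cheng and Gupta [1, Theorem 3.1] state the same conclusion for $\sum\epsilon_n^{2+\eta_0}<\infty$ with $\eta_0<1/2$. They assume finite variance and a bounded stationary set with finitely many components.

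Other results beyond square summability also restrict the loss. The ODE method [6] uses bounded iterates and a Sard-type condition on the critical values. Mertikopoulos et al. [7] treat coercive Lipschitz losses. The first version of Jin et al. [8] allows $\sum\epsilon_n^p<\infty$ for a class of coercive, $N$ times differentiable losses. Its later version covers momentum and shows that $p$-summability is necessary and sufficient over its class of losses and oracles. Nguyen et al. [9] match $p$ noise moments with $p$-summable steps under drift or non-expansiveness conditions.

## 2 Problem of interest and contributions

We ask how large the step size can be when the loss is only known to be lower bounded with Lipschitz gradient. The answer depends on the covariance of the noise. The contributions are the following.

1) For noise with four moments that is isotropic at stationary points, we enlarge the range $\eta_0<1/2$ of [1] to $\eta_0<1$ and remove the condition on the stationary set. No coercivity, bounded iterates, Sard condition or higher smoothness is used. For Gaussian noise we reach $\eta_0<2$.

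2) For noise with arbitrary covariance and $q\in(2,3]$ moments, we prove that adding Gaussian noise gives convergence for $2+\eta_0<q$. For these $q$, the step size condition of [8, 9] is thus reached, up to the endpoint, on every smooth lower bounded loss.

3) We show that the exponent $1/3$ is exact under isotropy, and that without isotropy $\epsilon_n=1/\sqrt n$ can already fail. The latter example also shows that [1, Theorem 3.1] needs an additional hypothesis.

We say that the **last iterate converges** if, almost surely, $\nabla g(\theta_n)\to0$ and $g(\theta_n)$ has a finite limit.

**Paper outline.** Section 3 gives the convergence theorems, Section 4 the counterexamples, and Section 5 the conclusion. Complete proofs are in the Appendix.

## 3 Main results

Let $(\mathcal F_n)$ be a filtration such that $(\theta_n,v_{n-1})$ is $\mathcal F_n$-measurable, and write $\mathbb E_n=\mathbb E(\cdot\mid\mathcal F_n)$. The noise is $\zeta_n=\nabla g(\theta_n,\xi_n)-\nabla g(\theta_n)$.

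### 3.1 Convergence of mSGD under isotropic noise

**Assumption 3.1.** *There are constants $L,M>0$ and $q>2$ such that:*

1. *$g\ge0$, and $\nabla g$ is $L$-Lipschitz.*
2. *$\zeta_n$ is $\mathcal F_{n+1}$-measurable, and $\mathbb E_n\zeta_n=0$.*
3. *$\mathbb E_n\|\zeta_n\|^q\le M(1+\|\nabla g(\theta_n)\|^q)$.*

The noise may be discrete, and its law may depend on time and on the whole past.

**Assumption 3.2.** *The coefficient $\alpha\in[0,1)$ is fixed. The steps are deterministic, positive and non-increasing, with $\sum\epsilon_n=\infty$ and $\sum\epsilon_n^{2+\eta_0}<\infty$ for some $\eta_0\ge0$.*

**Assumption 3.3.** *There is $\sigma>0$ such that, whenever $\|\nabla g(\theta_n)\|\le1$,*
$$\|\mathbb E_n\zeta_n\zeta_n^{\mathsf T}-\sigma^2I\|\le M\|\nabla g(\theta_n)\|.$$

Exact isotropy is therefore required only at stationary points. Appendix A gives examples.

**Theorem 3.1.** *Consider mSGD (4) with any $\theta_1,v_0\in\mathbb R^N$. Under Assumptions 3.1–3.3 with $q=4$ and $\eta_0<1$, the last iterate converges.*

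**Proof sketch of Theorem 3.1.** The usual descent inequality loses $O(\epsilon_n^2)$ per step, which is not summable. We replace $g$ by a Lyapunov function that loses only $\epsilon_n^3$, up to logarithms.

Step 1: Under isotropy, mSGD resembles a reversible diffusion at a temperature $\tau\asymp\epsilon_n$. Rescale so that $\tau=1$. Reversibility gives a function $\phi$, within a logarithm of the rescaled loss, whose drift is at most $-\|\nabla\phi\|^2$ plus a negligible term.

Step 2: Smoothing $\phi$ by the diffusion gives a function $\Psi$ whose first three derivatives are controlled by the square root of its own dissipation (Lemma B.5).

Step 3: Because of this control, the discrepancy between mSGD and the diffusion enters the drift squared. Where the gradient is large, we use the Moreau envelope of the loss instead (Lemma B.6).

Step 4: We freeze $\tau$ on epochs, sum the errors and apply the Robbins–Siegmund theorem.

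The Moreau envelope was used as a Lyapunov function by Davis and Drusvyatskiy [10]. Our change of variables for momentum is standard [5]. Reversibility is a classical tool in simulated annealing; see, for example, [11].

**Corollary 3.1.** *Under Assumption 3.1 with $q=4$ and Assumption 3.3, the last iterates of SGD and mSGD converge for $\epsilon_n=\epsilon_1n^{-a}$ with $1/3<a\le1$.*

### 3.2 Convergence of mSGD under added Gaussian noise

We next consider
$$v_n=\alpha v_{n-1}+\epsilon_n\big(\nabla g(\theta_n,\xi_n)+\sigma_nZ_n\big),\qquad\theta_{n+1}=\theta_n-v_n.\tag{5}$$
Here $Z_n\sim\mathcal N(0,I)$ is $\mathcal F_{n+1}$-measurable and independent of $(\mathcal F_n,\zeta_n)$. Gelfand and Mitter [12] studied such perturbations with steps of order $1/n$, under growth conditions on the loss. A corrector in the style of perturbed Lyapunov functions [13] gains one more power of the step size.

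**Theorem 3.2.** *Consider (5) with any $\theta_1,v_0$ and $\sigma_n\equiv\sigma>0$. Suppose that Assumptions 3.1 and 3.2 hold with $\eta_0<2$, and that $\mathbb E_n\|\zeta_n\|^6\le M\|\nabla g(\theta_n)\|^6$. Then the last iterate converges.*

With $\zeta_n=0$, this is plain mSGD with isotropic Gaussian gradient noise, and it allows $\epsilon_n=n^{-a}$ for $1/4<a\le1$. The next theorem puts no condition on the covariance of $\zeta_n$.

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold with $2+\eta_0<q\le3$. Fix $0<\kappa<q-2-\eta_0$, and let $\bar\epsilon_n$ be $\epsilon_n$ rounded up to an integer power of $2$. For any $\theta_1,v_0$, the last iterate of (5) with $\sigma_n^2=\bar\epsilon_n^{\,\kappa}/\epsilon_n$ converges.*

For $\epsilon_n=1/\sqrt n$ and $q=3$, an added variance growing like an arbitrarily small power of $n$ is enough.

The exponent $q$ cannot be exceeded, by the rare-jump argument of [8, 9]. Suppose $\sum\epsilon_n^q=\infty$, and for large $n$ let the $\zeta_n$ be independent, equal to $\pm1/\epsilon_n$ with probability $\epsilon_n^q/2$ each and to $0$ otherwise. Then unit jumps occur infinitely often, which rules out convergence for $g(\theta)=\theta^2/2$.

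## 4 Counterexamples

One loss shows both that Assumption 3.3 cannot be dropped and that Corollary 3.1 is sharp.

**Theorem 4.1.** *There is a coercive $g:\mathbb R\to[0,\infty)$ with bounded Lipschitz derivative that has the following property. Let $\alpha=0$ and $\epsilon_n=n^{-a}$. In each case below, there are an initial point and a bounded, conditionally centered noise such that*
$$P\big(\limsup_n|g'(\theta_n)|=1\big)\ge1/2.$$

1. *$0<a\le1/2$.*
2. *$0<a\le1/3$, with the additional requirement that $\mathbb E_n\zeta_n^2=1$ for all $n$.*

Part 1 uses transport by a state-dependent temperature, an effect described by Büttiker [14]. Part 2 hides the growth of the loss between the visited points, as in the lower bounds of Drori and Shamir [15].

In part 1, add a noiseless coordinate $y$ with loss $\log(1+e^y)$. The stationary set is then empty, and all hypotheses of [1, Theorem 3.1] hold for $\epsilon_n=1/\sqrt n$, while its conclusion fails.

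## 5 Conclusion

Isotropic noise, whether present or added, gives almost sure last-iterate convergence of mSGD beyond square summability on every smooth lower bounded loss. We have not settled the endpoints $\eta_0=1$ in Theorem 3.1 and $2+\eta_0=q$ in Theorem 3.3. We also do not claim that the range in Theorem 3.2, or the restriction $q\le3$, is optimal.

# Appendix

## A Examples for Assumption 3.3

Let $\zeta_n=\zeta_n'+\zeta_n''$, with both terms conditionally centered. Suppose that the sampling noise has strong growth, $\mathbb E_n\|\zeta_n'\|^4\le M\|\nabla g(\theta_n)\|^4$. Suppose that the external noise $\zeta_n''$ has covariance $\sigma^2I$ and bounded fourth moment, as for i.i.d. uniform, Laplace or sign coordinates. Then Assumption 3.3 follows from the Cauchy–Schwarz inequality, after enlarging $M$.

If instead the noise has a fixed non-singular covariance $\Sigma$, precondition the stochastic gradient by $\Sigma^{-1}$. In the variable $\Sigma^{1/2}\theta$, this is mSGD with noise covariance $I$.

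## B Useful lemmas

Lemmas B.1–B.4 are known. Lemmas B.5 and B.6 are proved below.

In this section, $G\ge0$ has $L$-Lipschitz gradient, $b=-\nabla G$ and $\mathcal L=\Delta+b\cdot\nabla$. We write $|\cdot|$ for norms. The constants $C,c>0$ depend only on $N,L,\alpha$ and may change from line to line.

**Lemma B.1** ([16]). *Let $U_n,s_n,e_n\ge0$ be adapted, with $\mathbb E_nU_{n+1}\le U_n-s_n+e_n$ and $\sum e_n<\infty$ a.s. Then, almost surely, $U_n$ has a finite limit and $\sum s_n<\infty$.*

**Lemma B.2** ([17]). *For a martingale with $S_1=0$ and constants $0<l_1\le l_2\le\cdots$,*
$$P(\exists n:|S_n|>l_n)\le\sum_n\mathbb E|S_{n+1}-S_n|^2/l_{n+1}^2.$$

**Lemma B.3.** *Suppose that $G$ is smooth, with bounded derivatives of every order $\ge2$. Let $P_t$ be the semigroup of $dX=b(X)dt+\sqrt2\,dW$, with density $p_t$, and put $[f]_t=(P_t|f|^{4/3})^{3/4}$. Then $e^{-G(x)}p_t(x,y)$ is symmetric. For $0<t\le1$ and smooth $f$ that is bounded together with its derivatives,*
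$$|\nabla P_tf|\le e^{Lt}P_t|\nabla f|,\qquad|\nabla P_tf|\le Ct^{-1/2}[f]_t,\qquad[f]_t(y)\le e^{C|x-y|^2/t}\big(P_t|f|^2(x)\big)^{1/2}.$$

The first bound follows by differentiating the flow. The second is Bismut's formula [18] with Hölder's inequality. The third is Wang's Harnack inequality [19].

**Lemma B.4.** *The Moreau envelope $\hat G(x)=\min_y\{G(y)+2L|x-y|^2\}$ has $2L$-Lipschitz gradient, and*
$$|\nabla\hat G-\nabla G|\le\frac{|b|}3,\qquad\frac{|b|^2}{3L}\le G-\frac{|b|^2}{6L}\le\hat G\le G-\frac{|b|^2}{10L}.$$

Indeed, the minimizer satisfies $\nabla\hat G(x)=\nabla G(y)=4L(x-y)$, which gives the gradient claims. The rest follows from the quadratic upper and lower bounds on $G$ and from $|b|^2\le2LG$.

**Lemma B.5.** *Let $\Lambda$ be sufficiently large, and let $|b(0)|\le e^\Lambda$. There are a smooth function $\Psi$ and a finite function $D\ge0$ such that:*

1. *$\hat G+|b|^2/(20L)-C\Lambda\le\Psi\le G+C$ on $\{|x|\le e^\Lambda\}$.*
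2. *$\mathcal L\Psi\le-D^2/2+Ce^{-\Lambda}$.*
3. *$|\nabla^j\Psi(y)|\le C\Lambda e^{C|x-y|^2}D(x)$ for $j=1,2,3$ and all $x,y$.*

*In particular, parts 2 and 3 give $D\le C\Lambda(1+|b|)$.*

For the last lemma, let $h$ be sufficiently small, let $\Lambda=10\log(1/h)$, and fix a sequence $h_k\in[h/2,h]$. Consider one step
$$(z,w)\mapsto(z',w')=(z+d,\ \alpha(w-d))$$
of either type below. Here $Y$ is centered and square integrable, and $Z\sim\mathcal N(0,I)$ is independent of $Y$.

- **Type I:** $d=h_kb(z+w)+Y$. Put $\beta=2$ and $\delta=|\mathbb EYY^{\mathsf T}-2h_kI|/h$.
- **Type II:** $d=h_kb(z+w)+Y+\sqrt{2h_k}Z$. Put $\beta=3$ and $\delta=\mathbb E|Y|^2/h$.

In both cases put $m=\mathbb E\min(|Y|^2,|Y|^{2\beta})$.

**Lemma B.6.** *Let $|b(0)|\le e^\Lambda$. For each type there are measurable functions $V_k(z,w)$, not depending on the law of $Y$, with the following properties.*

1. *$\hat G(z)-C\Lambda\le V_k\le\hat G(z)+\Lambda$, with equality on the right if $|b(z)|>\Lambda$.*
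2. *If $|z|\le e^\Lambda-1$ and $|w|\le1/2$, one of two alternatives holds. Either $V_k=\hat G(z)+\Lambda$ and $|b(z)|^2\ge L\Lambda$, or $|b(z)|\le\Lambda$ and*
$$\mathbb EV_{k+1}(z',w')-V_k(z,w)\le\Lambda^C\big(h^\beta+h\delta^2+|w|^{2\beta}+m\big).\tag{6}$$

### B.1 Proof of Lemma B.5

Put $r=e^{-\Lambda}$. Let $\tilde G$ be the convolution of $G$ with a smooth even mollifier of radius $r$, and let $\tilde b=-\nabla\tilde G$. Then
$$|\tilde G-G|\le Lr^2,\qquad|\tilde b-b|\le Lr,\qquad|\nabla\tilde b|\le L,\qquad|\nabla^2\tilde b|\le C/r.$$
Let $X_t$, $P_t$ and $\tilde{\mathcal L}$ be the diffusion, semigroup and generator of $\tilde G$. Gronwall's inequality gives $\mathbb E_x|X_t-x|^2\le C(1+|b(x)|^2)$ for $t\le1$. Hence, by Itô's formula,
$$\tilde G-C_0t(1+|b|^2)\le P_t\tilde G\le\tilde G+NLt\qquad(t\le1).\tag{7}$$
Fix $T\in(0,1]$ with $LT\le1/5$ and $C_0T\le1/(20L)$.

**Step 1: a function close to $G$.** Let $\rho$ be the probability density proportional to $(1+|x|^2)^{-N}$. Let $\rho_t$ be the density of $X_t$ when $X_0\sim\rho$.

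We first show that $\rho_t\le C$ for all $t$. For $t\le T$, this holds because the flow is a diffeomorphism with Jacobian at least $e^{-NLt}$. For $t\ge T$ it suffices to bound $p_T$. Condition on the bridge $(W_s-sW_T/T)_{s\le T}$, which is independent of $W_T$. By Gronwall's inequality, the map $W_T\mapsto X_T$ multiplies distances by at least $\sqrt2(1-LTe^{LT})\ge1$. Thus $p_T\le(2\pi T)^{-N/2}$.

For a lower bound, symmetry and Jensen's inequality give
$$e^{\tilde G}\rho_t=P_t(e^{\tilde G}\rho)\ge\exp P_t(\tilde G+\log\rho).$$
The first two derivatives of $\log\rho$ are bounded. Arguing as for (7), we get $\rho_t(x)\ge c\rho(x)$ for $t\le(1+|b(x)|^2)^{-1}$.

Put $\bar\rho=\int_0^\infty re^{-rt}\rho_t\,dt$. It solves $(r-\tilde{\mathcal L}^*)\bar\rho=r\rho$ in distributions, so it is smooth by elliptic regularity. The two bounds give
$$\frac{cr\rho}{1+|b|^2}\le\bar\rho\le C.$$
Define $\phi=\tilde G+\log\bar\rho$. The identity $\tilde{\mathcal L}(e^{\tilde G}u)=e^{\tilde G}\tilde{\mathcal L}^*u$ gives $\tilde{\mathcal L}e^\phi\le re^\phi$. Therefore
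$$\tilde{\mathcal L}\phi\le r-|\nabla\phi|^2,\qquad\tilde G-C\Lambda-C\log(1+|x|)\le\phi\le\tilde G+C.\tag{8}$$

**Step 2: smoothing.** Put
$$\Psi=P_T\phi,\qquad D^2=P_T|\nabla\phi|^2.$$
Since $\phi$ has at most quadratic growth, $P_t\phi$ is a smooth solution of $\partial_tu=\tilde{\mathcal L}u$. Part 1 follows from (7), (8) and Lemma B.4.

Itô's formula with localization gives
$$P_{T+s}\phi-P_T\phi\le rs-\int_T^{T+s}P_t|\nabla\phi|^2dt.$$
Divide by $s$ and let $s\to0$. By Fatou's lemma,
$$\tilde{\mathcal L}\Psi\le r-D^2.\tag{9}$$
In particular, $D$ is finite.

**Step 3: derivatives.** Let $f$ be as in Lemma B.3. Differentiating the equation for $P_tf$ gives
$$\nabla P_tf=P_t\nabla f+\int_0^tP_s\big((\nabla\tilde b)\nabla P_{t-s}f\big)\,ds.\tag{10}$$
Lemma B.3 and Jensen's inequality give $[\nabla P_{t-s}f]_s\le C[\nabla f]_t$. Differentiating (10) once therefore yields the first of the bounds
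$$|\nabla^2P_tf|\le Ct^{-1/2}[\nabla f]_t,\qquad|\nabla^2P_tf|\le Ct^{-1}[f]_t.\tag{11}$$
The second follows from the first, Lemma B.3 and $P_t=P_{t/2}P_{t/2}$.

Now differentiate (10) twice at $t=T$.

- The first term is at most $C[\nabla f]_T$, by (11).
- For $s\ge r^2$, the integrand is at most $Cs^{-1}[\nabla f]_T$, by the second bound in (11).
- For $s<r^2\le T/2$, the gradient of $(\nabla\tilde b)\nabla P_{T-s}f$ is at most $Cr^{-1}[\nabla f]_{T-s}$. The first bound in (11) then bounds the integrand by $Cr^{-1}s^{-1/2}[\nabla f]_T$.

Integrating, we obtain $|\nabla^jP_Tf|\le C\Lambda[\nabla f]_T$ for $j=1,2,3$. By the Harnack inequality,
$$|\nabla^jP_Tf(y)|\le C\Lambda e^{C|x-y|^2}\big(P_T|\nabla f|^2(x)\big)^{1/2}.$$
Apply this to $\phi$ times a standard cutoff at radius $R$, and let $R\to\infty$. Then $P_Tf\to\Psi$ locally uniformly, and $P_T|\nabla f|^2(x)\to D(x)^2$ by dominated convergence. This proves part 3.

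Finally, $|(\mathcal L-\tilde{\mathcal L})\Psi|\le Cr\Lambda D\le D^2/2+Cr$. Together with (9), this proves part 2. ∎

### B.2 Proof of Lemma B.6

Take $\Psi$ and $D$ from Lemma B.5.

**Step 1: a corrector.** For Type I put $\chi_k=0$. For Type II, let $H_t=e^{t\Delta}$, $F=\Delta\Psi$ and $K=(\nabla^2\Psi)b$, and put
$$r_k(z,w)=\int_0^{h_k}H_sF(z)\,ds-h_kF(z+w)-h_kw\cdot K(z).$$

Write $f\lesssim u$ if $|f(z,w)|\le u\Lambda^CD(x)e^{C(|z-x|^2+|w|^2)}$ for every $x$ with $|b(x)|\le2\Lambda$. Lemma B.5 gives $F,K,\nabla F,\nabla K\lesssim1$, where derivatives of locally Lipschitz functions are taken almost everywhere. Differentiating the heat kernel, we find a constant $t_0\in(0,1]$ such that
$$\nabla^{1+l}H_tF,\ \nabla^{1+l}H_tK\lesssim t^{-l/2}\qquad(0<t\le t_0,\ l=0,1,2).\tag{12}$$

Let $(z^{(j)},w^{(j)})$ be the result of $j$ steps from $(z,w)$ with $d=\sqrt{2h_{k+l}}Z_l$, $0\le l<j$, for independent standard Gaussians $Z_l$. Put
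$$t_j=\sum_{l<j}h_{k+l},\qquad s_j=\sum_{l<j}(1-\alpha^{j-l})^2h_{k+l},\qquad c_j=2\sum_{l<j}\alpha^{j-l}h_{k+l}\qquad(j\ge1).$$
Then $cjh\le s_j\le t_j\le s_j+Ch$ and $c_j\le Ch$.

Let $R_{k,j}=\mathbb Er_{k+j}(z^{(j)},w^{(j)})$, so that $R_{k,0}=r_k$. For $j\ge1$, Gaussian integration by parts gives
$$\begin{aligned}R_{k,j}={}&\int_{t_j}^{t_{j+1}}(H_s-H_{s_j})F(z)\,ds-h_{k+j}\big(H_{s_j}F(z+\alpha^jw)-H_{s_j}F(z)\big)\\&-h_{k+j}\big(\alpha^jw\cdot H_{t_j}K(z)-c_jH_{t_j}\operatorname{div}K(z)\big).\end{aligned}$$
Let $J=\lfloor t_0/(2h)\rfloor$. By (12) and $\partial_tH_t=\Delta H_t$, for $1\le j\le J$,
$$R_{k,j}\lesssim h\big(\sqrt{h/j}+\alpha^j\big),\qquad\nabla R_{k,j}\lesssim h\big(1/j+\min(1,\alpha^j/\sqrt h)\big).$$
Also $r_k,\nabla r_k\lesssim h$. Hence $\chi_k=\sum_{j=0}^{J-1}R_{k,j}$ satisfies
$$\chi_k,\nabla\chi_k\lesssim h,\qquad\mathbb E\chi_{k+1}(z^{(1)},w^{(1)})-\chi_k+r_k=R_{k,J}\lesssim h^2.\tag{13}$$

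**Step 2: definition of $V_k$.** On $\mathcal R=\{|z|\le e^\Lambda,\ |w|\le1,\ |b(z)|\le\Lambda\}$ put
$$V_k=\min\{\Psi(z)+\chi_k(z,w),\ \hat G(z)+\Lambda\}.$$
Outside $\mathcal R$ put $V_k=\hat G(z)+\Lambda$. On $\mathcal R$ we have $|\chi_k|\le h\Lambda^C\le1$, so part 1 follows from Lemma B.5.

Now let $|z|\le e^\Lambda-1$ and $|w|\le1/2$. If $|b(z)|^2<L\Lambda$, then $(z,w)\in\mathcal R$ and
$$\Psi+\chi_k\le G+C\le\hat G+\Lambda/6+C<\hat G+\Lambda.$$
So the first alternative holds whenever $V_k=\hat G+\Lambda$.

It remains to treat the case $V_k=\Psi+\chi_k<\hat G+\Lambda$. Lemma B.5 then gives $|b(z)|^2\le C\Lambda$ and $D(z),D(z+w)\le\Lambda^C$.

**Step 3: truncation.** Let $\bar Y=Y\mathbf 1_{|Y|\le1/8}$. Its first two moments differ from those of $Y$ by $O(m)$. Let $\bar V$ be the value of $\Psi+\chi_{k+1}$ after the step with $\bar Y$ in place of $Y$.

Let $S$ be the event that $|Y|\le1/8$ and $\sqrt{2h_k}|Z|\le1/8$, with $Z=0$ for Type I. On $S$ we have $(z',w')\in\mathcal R$, so $V_{k+1}\le\bar V$. Off $S$, part 1, Lemma B.5 and (13) give
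$$V_{k+1}-V_k\le C\Lambda(1+|d|^2),\qquad|\bar V-V_k|\le\Lambda^Ce^{Ch|Z|^2}.$$
Independence and the Gaussian tail bound yield
$$\mathbb EV_{k+1}\le\mathbb E\bar V+\Lambda^C(m+h^3).\tag{14}$$

**Step 4: Type I.** Taylor expansion at $z$ gives
$$\mathbb E\bar V-V_k\le h_k\mathcal L\Psi(z)+\Lambda^CD(z)\big(h|w|+h\delta+h^2+\mathbb E|\bar Y|^3\big)+\Lambda^Cm.$$
By Cauchy–Schwarz,
$$\mathbb E|\bar Y|^3\le C\sqrt{h(1+\delta)m}\le C(\sqrt{hm}+h\delta+m).$$
Now use $h_k\mathcal L\Psi\le-hD^2/4+Ch^{11}$ and $Du\le hD^2/4+u^2/h$. The term $\Lambda^CD(z)m$ is bounded directly by $D(z)\le\Lambda^C$. This gives
$$\mathbb E\bar V-V_k\le\Lambda^C(h|w|^2+h\delta^2+h^3+m).$$
Since $h|w|^2\le h^2+|w|^4$, inequality (6) follows from (14).

**Step 5: Type II.** Put $x=z+w$ and $e=h_kb(x)+\bar Y$. The truncated step ends at $(z^{(1)}+e,\ w^{(1)}-\alpha e)$. The vector $e$ is independent of $Z$, and
$$\mathbb E|e|^2+h\mathbb E|e|\le\Lambda^Ch(h+\delta).$$
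Put $Q=\Lambda^C\big(hD(x)(h+\delta+|w|^2)+m\big)$. Expanding in $e$ and using (13), we get
$$\mathbb E\bar V-V_k\le\int_0^{h_k}H_sF(z)\,ds+h_kb(x)\cdot H_{h_k}\nabla\Psi(z)-r_k(z,w)+Q.$$
The third-derivative bound and $|b(x)-b(z)|\le L|w|$ give
$$b(x)\cdot H_{h_k}\nabla\Psi(z)=b(x)\cdot\nabla\Psi(x)-w\cdot K(z)+O\big(\Lambda^CD(x)(h+|w|^2)\big).$$
By the definition of $r_k$, and after enlarging $C$,
$$\mathbb E\bar V-V_k\le h_k\mathcal L\Psi(x)+Q\le\Lambda^C(h^3+h\delta^2+h|w|^4+m).$$
The last inequality absorbs $D(x)$ as in Step 4. Since $h|w|^4\le h^3+|w|^6$, inequality (6) follows from (14). ∎

## C Proofs of Theorems 3.1–3.3 and 4.1

### C.1 Proof of Theorems 3.1–3.3

We prove the three theorems together. Take $\sigma_n=0$ in Theorem 3.1 and $q=6$ in Theorem 3.2. Constants may now depend on all the data.

Put
$$\gamma_n=\frac{\epsilon_n}{1-\alpha},\quad w_n=\frac{\alpha v_{n-1}}{1-\alpha},\quad z_n=\theta_n-w_n,\quad d_n=-\gamma_n\big(\nabla g(\theta_n)+\zeta_n+\sigma_nZ_n\big).$$
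Then $z_{n+1}=z_n+d_n$ and $w_{n+1}=\alpha(w_n-d_n)$.

**Step 1: epochs.** We divide the large indices into finite, possibly empty, intervals $I_i$. Each has a step scale $h=h(i)$ and a temperature $\tau=\tau(i)$.

- For Theorems 3.1 and 3.2, fix $\mu\in(1,2]$ with $2/\mu>\eta_0$. Put
$$I_i=\{n:(i+1)^{-\mu}<\gamma_n\le i^{-\mu}\},\qquad h=i^{-\mu},\qquad\tau=\tfrac12\sigma^2(i+1)^{-\mu}.$$
- For Theorem 3.3, put
$$I_i=\{n:\bar\epsilon_n=2^{-i}\},\qquad h=\frac{2^{-i}}{1-\alpha},\qquad\tau=\frac{2^{-i\kappa}}{2(1-\alpha)}.$$

Let $\Lambda=10\log(1/h)$. Below, $h,\tau,\Lambda$ refer to the epoch containing $n$, and $n$ is large. We have $h/2\le\gamma_n\le h\le C\tau$, and
$$\sum_i\tau(i)\Lambda(i)^p<\infty\quad\text{for every }p.\tag{15}$$

**Step 2: preliminary bounds.** Assumption 3.1 gives $\mathbb E_n|d_n|^2\le C\gamma_n^2|\nabla g(\theta_n)|^2+C\gamma_n\tau$. By Lemma B.4,
$$\mathbb E_n\hat g(z_{n+1})\le\hat g(z_n)-\tfrac12\gamma_n|\nabla g(z_n)|^2+C\gamma_n(|w_n|^2+\tau).\tag{16}$$
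Add $|w_{n+1}|^2\le\alpha|w_n|^2+C|d_n|^2$, take expectations and sum. This gives $\sum_{k\le n}\mathbb E|d_k|^2\le Cn$, hence $\mathbb E|z_n|^2\le Cn^2$. By Borel–Cantelli, $|z_n|\le n^2$ eventually, a.s. Monotonicity and $\sum\epsilon_n^4<\infty$ give $n\le Ch^{-4}$. Thus, almost surely,
$$|z_n|/\sqrt\tau\le e^\Lambda-1\quad\text{for all large }n.\tag{17}$$

Next put $A_n=1+|\nabla g(\theta_n)|$ and $\omega_n=|w_n|/A_n$. Define $u_n=u_n'+u_n''$ by
$$u_n'=\gamma_n(1+|\zeta_n|/A_n),\qquad u_n''=\gamma_n\sigma_n|Z_n|.$$
We have $\mathbb E(u_n')^q\le C\gamma_n^q$ and $u_n''\le C\sqrt{h\tau}|Z_n|$, so $u_n\to0$ a.s. Moreover $|d_n|\le A_nu_n$, and
$$|w_{n+1}|\le\alpha A_n(\omega_n+u_n),\qquad A_{n+1}\ge A_n\big(1-L(\omega_n+u_n)\big).$$

Fix $\lambda\in(\alpha,1)$ and $c>0$ with $2Lc<1$ and $\alpha/(1-2Lc)\le\lambda$. Eventually $u_n\le(1-\lambda)c$. From then on, $|w_n|$ contracts by the factor $\lambda(2-\lambda)<1$ as long as $\omega_n>c$. Since $\omega_n\le|w_n|$, we must reach $\omega_n\le c$. This bound then persists by induction, and
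$$\omega_{n+1}\le\lambda(\omega_n+u_n)\quad\text{for all large }n.\tag{18}$$
In particular, $\omega_n\to0$ a.s.

When $\omega_n$ is below a small constant, we have $A_n\le2(1+|\nabla g(z_n)|)$, and (16) becomes
$$\mathbb E_n\hat g(z_{n+1})\le\hat g(z_n)-\tfrac14\gamma_n|\nabla g(z_n)|^2+C\gamma_n(\omega_n^2+\tau).\tag{19}$$

**Step 3: the Lyapunov process.** In each epoch, apply Lemma B.6 to $G(x)=g(\sqrt\tau x)/\tau$. Use the steps $\gamma_n$ of the epoch, continued by the constant $h$ after it ends. Use Type I for Theorem 3.1 and Type II otherwise. Put
$$U_n=\tau V_n(z_n/\sqrt\tau,\ w_n/\sqrt\tau).$$
Since $\hat G(x)=\hat g(\sqrt\tau x)/\tau$, we have $|U_n-\hat g(z_n)|\le C\tau\Lambda$.

Consider an index at which (17) holds and $\omega_n$ is small enough for (19). These conditions are $\mathcal F_n$-measurable. There are three cases.

*(a) Either $\omega_n>\sqrt\tau/8$, or $n$ is the last index of its epoch.* By (19) and $\gamma_n\le C\tau$,
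$$\mathbb E_nU_{n+1}-U_n\le-\tfrac14\gamma_n|\nabla g(z_n)|^2+C\tau\Lambda.$$
At a last index, the term $C\tau\Lambda$ of the next non-empty epoch is also added.

*(b) Case (a) fails, $U_n=\hat g(z_n)+\tau\Lambda$, and $|\nabla g(z_n)|^2\ge L\tau\Lambda$.* Since $U_{n+1}\le\hat g(z_{n+1})+\tau\Lambda$, inequality (19) gives
$$\mathbb E_nU_{n+1}-U_n\le-\tfrac18\gamma_n|\nabla g(z_n)|^2.$$

*(c) Cases (a) and (b) both fail.* Part 1 of Lemma B.6 gives $|\nabla g(z_n)|\le\sqrt\tau\Lambda\le1$. Hence $A_n\le4$, $|w_n|\le\sqrt\tau/2$ and $|\nabla g(\theta_n)|\le C\sqrt\tau\Lambda$. By part 2, inequality (6) applies to the conditional law of the rescaled step. Its parameters are as follows.

- In Theorem 3.1, $Y=-\gamma_n\zeta_n/\sqrt\tau$ and $\gamma_n\sigma^2/(2\tau)=1+O(h^{1/\mu})$. Assumption 3.3 gives $\delta\le C\Lambda\sqrt h$.
- In Theorem 3.2, the rescaled Gaussian term has variance $2\gamma_n+O(h^{1+1/\mu})$ per coordinate, and this is at least $2\gamma_n$. Split off the excess as an independent Gaussian, and let $Y$ be its sum with $-\gamma_n\zeta_n/\sqrt\tau$. Then $\delta\le C\Lambda^2h^{1/\mu}$.
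- In Theorem 3.3, the rescaled Gaussian term has variance exactly $2\gamma_n$. With $Y=-\gamma_n\zeta_n/\sqrt\tau$, we get $\delta\le Ch/\tau$.

In each setting $2\le q\le2\beta$, so $m\le\mathbb E_n|Y|^q\le C(h/\sqrt\tau)^q$.

**Step 4: summing the errors.** Let $\delta$ now denote the deterministic bound just obtained. Then
$$\tau\big(h^\beta+h\delta^2+(h/\sqrt\tau)^q\big)\le\Lambda^Ch^p,\tag{20}$$
where $p=3$, $p=2+2/\mu$ and $p=q-\kappa$ in the three theorems respectively. In each case $p>2+\eta_0$. So (20) is summable over $n$, even after multiplication by any power of $\Lambda$.

It remains to sum the momentum terms. In a sufficiently late epoch starting at $n_0$, inequality (18) gives
$$\omega_n\le\lambda^{n-n_0}+\sum_{n_0\le k<n}\lambda^{n-k}(u_k'+u_k'').$$
By Young's convolution inequality and $q\le2\beta$,
$$\sum_{n\in I_i}\min(1,\omega_n/\sqrt\tau)^{2\beta}\le C\Lambda+C\sum_{n\in I_i}\Big((u_n'/\sqrt\tau)^q+(u_n''/\sqrt\tau)^{2\beta}\Big).$$
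Each summand on the right has expectation at most $C\big((h/\sqrt\tau)^q+h^\beta\big)$. By (15) and (20),
$$\sum_n\tau\Lambda^C\min(1,\omega_n/\sqrt\tau)^{2\beta}<\infty\quad\text{a.s.}$$
This controls the term $|w|^{2\beta}$ in (6), and the error in case (a) when $\omega_n>\sqrt\tau/8$. The errors at the ends of epochs are summable by (15).

The conditions assumed in Step 3 fail only finitely often, a.s., and at those indices $\mathbb E_nU_{n+1}$ is still finite. Hence there are adapted $e_n\ge0$, with $\sum e_n<\infty$ a.s., such that
$$\mathbb E_nU_{n+1}\le U_n-\tfrac18\gamma_n|\nabla g(z_n)|^2\mathbf 1\{|\nabla g(z_n)|>\sqrt\tau\Lambda\}+e_n.$$

**Step 5: conclusion.** Apply Lemma B.1 to $U_n+1$, which is non-negative for large $n$. Almost surely, $\hat g(z_n)$ has a finite limit and
$$\sum_n\gamma_n\mathbf 1\{|\nabla g(z_n)|>t\}<\infty\quad\text{for every }t>0.\tag{21}$$
By Lemma B.4, $\nabla g(z_n)$ is bounded. So $A_n$ is bounded, $w_n\to0$ and $d_n\to0$.

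Fix a rational $t>0$. The series $\sum_nd_n\mathbf 1\{|\nabla g(z_n)|>t\}$ converges a.s., because (21) makes its conditional means and second moments absolutely summable. Since $\sum\gamma_n=\infty$, we also have $|\nabla g(z_k)|\le t$ infinitely often.

Let $k(n)$ be the last such index with $k(n)\le n$, so that $k(n)\to\infty$. If $k(n)<n$, then $z_n-z_{k(n)}$ equals $d_{k(n)}$ plus a segment of the convergent series. Hence $z_n-z_{k(n)}\to0$, and $\limsup_n|\nabla g(z_n)|\le t$.

Letting $t\to0$ gives $\nabla g(z_n)\to0$, and therefore $\nabla g(\theta_n)\to0$. Finally, $g(\theta_n)-\hat g(z_n)\to0$ by Lemma B.4, so $g(\theta_n)$ converges. ∎

### C.2 Proof of Theorem 4.1

Put $f(x)=(1-2\cos2\pi x^2)/x$ for $x\ge1$, and $f(x)=-1$ for $x\le1$. Define
$$g'(x)=f(x)-\sum_{j\ge1}\big(1-|x-e^{2j}|\big)_+.$$
This function is Lipschitz and bounded by $4$. We have $g(x)=\frac12\log x+O(1)$ as $x\to+\infty$, and $g(x)\to+\infty$ as $x\to-\infty$. Choose the additive constant so that $g\ge0$.

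With bounded noise, the increments of $\theta_n$ tend to zero. If $\theta_n\to+\infty$, the iterates therefore pass within $o(1)$ of the points $e^{2j}$, and $\limsup|g'(\theta_n)|=1$. So it suffices to prove $\theta_n\to+\infty$ with probability at least $1/2$.

Write $\Gamma_n=\sum_{k<n}\epsilon_k$, so that $1+\Gamma_n\ge n\epsilon_n$. Let $B$ be a large integer.

**Part 1.** Choose a smooth $\psi$ such that $\psi(s)-s$ is $1$-periodic, $\psi'>0$, and $\psi''>0$ on $[1/6,5/6]$. Wherever $\psi''\le0$, we have $4\cos2\pi s-2>0$. By compactness, a large multiple $\varphi$ of $(\psi'')_+$ satisfies, for some $c>0$,
$$(4\cos2\pi s-2)\psi'(s)+\varphi(s)\psi''(s)\ge4c\quad\text{for all }s.$$

Put $l_n=B/2+c\Gamma_n$ and $\theta_1=\sqrt B$. With independent fair signs, let
$$\zeta_n=\pm\sqrt{\frac{\varphi(\theta_n^2)}{2\epsilon_n\max(\theta_n^2,l_n)}}.$$
Since $\epsilon_nl_n\ge cn\epsilon_n^2\ge c$, this noise is bounded uniformly in $B$. It is continuous in $\theta_n$, so $g'+\zeta_n$ is the derivative of an unbiased sample loss.

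Suppose $\theta_n\ge\sqrt{l_n}$, and put $x=\theta_n-\epsilon_n(f(\theta_n)+\zeta_n)$. Then $0<x\le\theta_{n+1}$, and
$$x^2-\theta_n^2=\epsilon_n(4\cos2\pi\theta_n^2-2)\mp\sqrt{2\epsilon_n\varphi(\theta_n^2)}+O(\epsilon_n/B).$$
By Taylor's formula, $\psi(x^2)-\psi(\theta_n^2)$ has conditional mean at least $3c\epsilon_n-C\epsilon_n^{3/2}$ and conditional variance at most $C\epsilon_n$.

Let $S_n$ be the sum of the centered increments before time $n$, stopped when $\theta_k\ge\sqrt{l_k}$ first fails. By Lemma B.2, with probability at least $1-C/B$ we have $|S_n|\le B/4+c\Gamma_n$ for all $n$. On this event, up to and including a first failure,
$$\theta_n^2\ge B+2c\Gamma_n-C-(B/4+c\Gamma_n)\ge l_n.$$
Since these iterates are positive, no failure occurs, and $\theta_n\to+\infty$.

**Part 2.** Put $l_n=\sqrt{B^2+\Gamma_n}$ and $\theta_1=B$. Since $a\le1/3$, we have $l_n\ge1/\epsilon_n$. Consider the grid $\{\sqrt j:j\ge1\}$. Its gaps beyond $l_n/4$ are at most $2\epsilon_n$, and at every grid point $-g'(x)\ge1/x$.

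Suppose $\theta_n\ge l_n/2$, and put $x=\theta_n-\epsilon_ng'(\theta_n)$. There are two laws on the grid with mean $x$:

- One is supported on the nearest grid points on either side of $x$. Its variance is at most $\epsilon_n^2$.
- The other is supported on one point on each side, at distances in $[\epsilon_n,3\epsilon_n]$. Its variance is at least $\epsilon_n^2$.

Draw $\theta_{n+1}$ from a mixture with variance exactly $\epsilon_n^2$, and set $\zeta_n=(x-\theta_{n+1})/\epsilon_n$. If $\theta_n<l_n/2$, let $\zeta_n$ be a fair sign. In all cases $\mathbb E_n\zeta_n=0$, $\mathbb E_n\zeta_n^2=1$ and $|\zeta_n|\le3$.

Let $S_n=\sum_{k<n}\epsilon_k\zeta_k$. The terms $\epsilon_n^2/l_{n+1}^2$ are at most $\epsilon_n/n$, so their sum tends to zero as $B\to\infty$. By Lemma B.2, with probability at least $1/2$ we have $|S_n|\le l_n/8$ for all $n$.

On this event we prove $\theta_n\ge l_n/2$ by induction. If the bound holds before time $n$, all iterates up to time $n$ lie on the grid. Let $j\le n$ be the last index with $\theta_j\ge l_j$. If $j=n$, we are done. Otherwise the drift at time $j$ is positive, and for $j<k<n$ it satisfies
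$$-\epsilon_kg'(\theta_k)\ge\epsilon_k/l_k\ge l_{k+1}-l_k.$$
Therefore
$$\theta_n\ge l_j+(l_n-l_{j+1})-|S_n-S_j|\ge\tfrac34l_n-1\ge\tfrac12l_n.$$
This completes the induction, and $\theta_n\to+\infty$. ∎
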